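# The Exact Price of Conservative Exploration in Matroid Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative agent must learn the best basis of a rank-$K$ matroid, and each of its actions may contain at most $m$ items that are worse than their counterparts in a default action. For $m=1$, Katariya, Kveton, Wen and Potluru proved a regret bound of order $K$ times the unconstrained one and asked for a lower bound. We determine the optimal asymptotic regret, including its leading constant, for every matroid, every $m$, and every instance with independent weights and a unique optimal basis. The constant is the value of a deterministic scheduling problem. We also bound the price of conservatism explicitly for arbitrarily dependent weights, with a constant that is sharp as $K/m^2\to\infty$. Finally, for Bernoulli partition matroids with unknown means at most $1/2$ and failure probability $1/n$ over $n$ steps, the worst-case price drops to exactly zero at the threshold $m=(1+o(1))\sqrt K$.

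## 1 Introduction

A service that shows $K$ items at a time usually has a default list that it trusts. It can look for a better list at little risk by changing only a few items in each impression. Katariya et al. [1] modeled this by *conservative interleaving bandits*. The actions are the bases of a matroid, and with high probability each action must match or beat the default in all but $m=\lfloor\alpha K\rfloor$ items.

Their main result bounds the $n$-step regret of the algorithm I-UCB for $m=1$ and failure probability $O(1/n)$. When the means of the default items are known, the coefficient of $\log n$ in their bound is

$$(24K-12)\sum_{e\notin A^*}\frac1{\Delta_{e,\min}}+12(K-1)\sum_{e\in A^*}\frac1{\Delta^*_{e,\min}}.\tag{1}$$

Here $A^*$ is the optimal basis. The gap $\Delta_{e,\min}$ is the distance in mean from $e$ to the nearest better item of $A^*$, and $\Delta^*_{e,\min}$ is the distance to the nearest worse item outside $A^*$. For unknown default means, their bound is larger and involves a third kind of gap. Takemura [2] later obtained minimax rates, up to logarithmic factors, for a contextual version. These results leave open the question: *on a given instance, exactly how much regret does the constraint force?*

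We make four contributions. First, we define a constant $C_\gamma$, the least cost of a schedule in which the data from earlier actions prove each new action safe. For independent weights, every consistent policy with failure probability $O(n^{-\gamma})$ has regret at least $(C_\gamma-o(1))\log n$. Second, we give an algorithm, I-Cert, that attains this bound, whether or not the default means are known. Third, we estimate the constant in closed form. For $m=\gamma=1$ and arbitrarily dependent weights, the two factors in (1) become $1/2$ and $K/8+O(K^{2/3})$, and the constant $1/8$ is optimal. Finally, for partition matroids we locate the sharp threshold above which conservatism does not change the leading constant at all.

## 2 Setting

Section 2.1 recalls the problem, Section 2.2 the unconstrained benchmark, and Section 2.3 defines our constant.

### 2.1 Conservative Interleaving Bandits

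Let $\mathcal B$ be the set of bases of a loopless matroid of rank $K\ge2$ on $E=[L]$. Fix a baseline $B_0\in\mathcal B$ and a tolerance $m\in[K]$. Weight vectors are drawn i.i.d. from a distribution $P$ on $[0,1]^E$, with marginals $P_e$ and mean $\bar w\in(0,1)^E$. At each time $t\le n$, the agent plays a basis $A_t$ and observes the weights of its items. The horizon $n\ge16$ is known. We write

$$f(A,v)=\sum_{e\in A}v(e),\qquad \Delta(A)=\max_{B\in\mathcal B}f(B,\bar w)-f(A,\bar w),\qquad R(n)=\mathbb E\sum_{t=1}^n\Delta(A_t).$$

The agent is told the means of the items in $F$, where $F=B_0$ or $F=\emptyset$. The possible mean vectors form $\Theta=\{v\in(0,1)^E: v=\bar w\text{ on }F\}$. The *general model* contains all distributions with mean in $\Theta$. The *independent model* contains the product distributions among them.

Following [1], a basis $A$ is *safe* for $v$ if there is a bijection $\rho:A\to B_0$ such that $v(e)<v(\rho(e))$ for at most $m$ items $e$. Let

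$$V(A)=\{v\in\Theta: A\text{ is not safe for }v\},\qquad V'(A)=\{v\in\Theta: A\text{ is not optimal for }v\}.$$

Fix $\gamma>0$ and a model. A policy is *$\gamma$-conservative* if it plays an unsafe action with probability $O(n^{-\gamma})$, uniformly over the model. It is *consistent* if $R(n)\le n^{o(1)}$ on each instance of the model. The guarantee in [1] corresponds to $\gamma=1$.

Whenever we discuss the leading constant at $P$, we assume that $P$ has a unique optimal basis $A^*$.

### 2.2 The Unconstrained Constant

For a distribution $Q$ on $[0,1]$ with mean $\mu$, and for $z\in(0,1)$, let

$$d(Q,z)=\inf\{\mathrm{KL}(Q\|Q'): Q'\text{ is a distribution on }[0,1]\text{ with mean }z\}.$$

This function is finite and convex in $z$ and vanishes at $\mu$. It is at least the Bernoulli divergence $\mathrm{kl}(\mu,z)\ge2(\mu-z)^2$, and it equals $\mathrm{kl}(\mu,z)$ when $Q$ is Bernoulli. Put $d_e(z)=d(P_e,z)$.

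We write $A-a+e$ for $(A\setminus\{a\})\cup\{e\}$. For $e\notin A^*$, let

$$\theta_e=\min\{\bar w(a): a\in A^*,\ A^*-a+e\in\mathcal B\},\qquad \delta_e=\theta_e-\bar w(e),\qquad \tau_e=\frac1{d_e(\theta_e)}.$$

The unconstrained constant is

$$C_0=\sum_{e\notin A^*\cup F}\delta_e\tau_e\ \le\ \frac12\sum_{e\notin A^*}\frac1{\Delta_{e,\min}}.$$

For Bernoulli weights and $F=\emptyset$, this is the optimal constant of Talebi and Proutiere [4].

### 2.3 Schedules

The information that one play of $A$ gives against a mean vector $v$ is measured by

$$D(A,v)=\begin{cases}\sum_{e\in A}d_e(v(e))&\text{in the independent model,}\\ \max_{e\in A}d_e(v(e))&\text{in the general model.}\end{cases}$$

A *schedule* is a finite sequence $S=((A_1,s_1),\dots,(A_J,s_J))$ of bases and nonnegative durations. One unit of duration stands for $\log n$ steps. The *cost* of $S$ is $\sum_js_j\Delta(A_j)$, and the *exposure* of an item is $x(e)=\sum_{j:e\in A_j}s_j$. The *evidence* of $S$ against a set $V\subseteq\Theta$ is

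$$I(S,V)=\inf_{v\in V}\sum_js_jD(A_j,v),$$

with $\inf\emptyset=\infty$. We say that $S$ *certifies* $A$ if $I(S,V(A))\ge\gamma$. For example, the empty schedule certifies every basis with at most $m$ items outside $B_0$.

**Definition 1.** A schedule is *admissible* if

- (i) each $A_j$ is certified by the first $j-1$ entries;
- (ii) $A^*$ occurs in it;
- (iii) $x(e)\ge\tau_e$ for all $e\notin A^*\cup F$.

The infimum of the costs of admissible schedules is denoted by $C_\gamma$ in the independent model and by $\tilde C_\gamma$ in the general model.

We have $C_0\le C_\gamma\le\tilde C_\gamma$ (see Lemma 4), with equality when $m=K$.

## 3 Algorithm

I-Cert estimates the instance in $o(\log n)$ steps, plans a cheap schedule, and tests each planned action before playing it. Let

$$\ell=\log n,\qquad N=\lceil\ell^{3/4}\rceil,\qquad H=\log\ell.$$

A *block* consists of $N$ plays of one basis. For the $j$-th block, let $\hat D_j(v)$ be $D$ for that basis, computed from the empirical marginals of the block. The test statistic is

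$$Z(v)=\sum_{j\text{ completed}}\big(N\hat D_j(v)-K\log(N+1)\big).$$

A basis $A$ *passes the safety test* if $\inf_{v\in V(A)}Z(v)\ge\gamma\ell+\log2$.

**Algorithm 1 (I-Cert).** The algorithm halts after $n$ plays.

1. *Estimate.* For each $e\in E$, play a block of a basis that contains $e$ and has at most one item outside $B_0$. Let $\hat P_e$ be the empirical distribution of $e$ in this block. Let $\hat A$ be an optimal basis for the means of the $\hat P_e$.
2. *Plan.* Compute costs and evidence with $\hat P_e$ in place of $P_e$. Consider schedules of total duration at most $H$ whose entries all have duration $N/\ell$. Choose a cheapest one with the properties below, and fall back if there is none.
   - For each $j$, the first $j-1$ entries have evidence at least $\gamma+1/H$ against $V(A_j)$.
   - The whole schedule has evidence at least $\gamma+1/H$ against $V(\hat A)$ and at least $1+1/H$ against $V'(\hat A)$.
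3. *Certify.* For each planned action in order, play one block if it passes the safety test. Otherwise fall back.
4. *Commit.* If $\hat A$ passes the safety test and $\inf_{v\in V'(\hat A)}Z(v)\ge\ell$, play $\hat A$ until the end. Otherwise fall back.

The fallback is I-UCB2 of [1] with a different confidence radius, run on fresh data until the end. It first observes each item once, using the bases of step 1. An item observed $T(e)$ times has radius $c(e)=\sqrt{\log(4Ln^{2+\gamma})/(2T(e))}$ around its empirical mean. In each round, $B'$ is an optimal basis for the upper confidence bounds, and $B$ is an optimal basis for the upper bounds on $B_0$ and the lower bounds elsewhere. The round plays $B-b+\rho(b)$ for every $b\in B$, where $\rho:B\to B'$ is a bijection that makes these sets bases.

## 4 Analysis

Section 4.1 shows that I-Cert is optimal, Section 4.2 estimates the constant, and Section 4.3 discusses the results. We indicate the ideas here and give complete proofs in the Appendix.

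### 4.1 Optimal Regret

**Theorem 1.** *In either model, all actions of I-Cert are safe with probability at least $1-n^{-\gamma}$.*

**Theorem 2 (Regret of I-Cert).** *I-Cert is consistent in either model. Moreover, $\limsup_{n\to\infty}R(n)/\log n$ is at most $C_\gamma$ in the independent model and at most $\tilde C_\gamma$ in the general model.*

**Theorem 3 (Lower bound).** *In the independent model, every consistent $\gamma$-conservative policy satisfies*

$$\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge C_\gamma.$$

*Hence I-Cert has $R(n)=(C_\gamma+o(1))\log n$, and this is optimal.*

For Theorem 2, the margin $1/H$ in the plan exceeds the estimation error, so the tests rarely fail. For Theorem 3, we change measure just before the first play of each basis. This shows that the realized sequence of actions, after rescaling, is admissible with probability tending to one.

A policy for the general model is also a policy for the independent model, so Theorem 3 applies to it at every product distribution. When $P$ is Bernoulli, the proof uses only Bernoulli alternatives.

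### 4.2 Explicit Bounds

Let $k=|A^*\setminus B_0|$. For $0\le i\le k$, let $f_i$ be the largest mean weight of a basis with exactly $i$ items outside $B_0$. Put $\Delta_i=f_i-f_{i-1}$. By Lemma 4, $\Delta_1\ge\dots\ge\Delta_k>0$ and

$$\sum_{i=1}^k\frac1{\Delta_i}\le\min\Big\{\sum_{e\in A^*\setminus B_0}\frac1{\Delta^*_{e,\min}},\ \sum_{e\in B_0\setminus A^*}\frac1{\Delta_{e,\min}}\Big\}.\tag{2}$$

To treat both models together, let $(C,\kappa)=(C_\gamma,1)$ in the independent model and $(C,\kappa)=(\tilde C_\gamma,m+1)$ in the general model. Define

$$\eta=\min_{0<\varepsilon\le1/2}\Big(12\varepsilon+\frac{36\kappa m}{\varepsilon^2K}\Big).$$

Then $\eta\le150(\kappa m/K)^{1/3}$ whenever $\kappa m\le K$.

**Theorem 4.** *In either model and on every matroid,*

$$C\le C_0+\gamma\min\Big\{\frac{K+1}2,\ \frac{(1+2\eta)K+1}{4m(m+1)}\Big\}\sum_{i=1}^k\frac1{\Delta_i}.$$

**Theorem 5.** *Let $P$ be a product of Bernoulli distributions. Let $z_1\ge\dots\ge z_K$ be the means in $A^*$, let $w_{\min}=\min_{e\in B_0}\bar w(e)$, and let $p_j=1/\mathrm{kl}(z_j,w_{\min})$ for $j\le k$.*

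*(a) On every matroid,*

$$C_\gamma\ge\sum_{e\notin A^*\cup B_0}\delta_e\tau_e+\frac\gamma{m(m+1)}\sum_{i=m+1}^k\Delta_i\sum_{j=1}^{i-m}p_j.$$

*(b) If the baseline means are known and equal, then in either model*

$$\Big|C-C_0-\frac\gamma{m(m+1)}\sum_{1\le j\le i\le k}\Delta_ip_j\Big|\le\frac{\gamma\eta K}{m(m+1)}\sum_{i=1}^k\Delta_ip_i.$$

The factor $m(m+1)$ has two sources. An action can try $m$ untested items at once. Also, a violation needs $m+1$ bad items, so each item has to supply only a $1/(m+1)$ share of the evidence before it joins the action. It then supplies the rest while it is being exploited.

### 4.3 Discussion

We make three remarks. First, take $m=\gamma=1$ in the general model, which is the setting of (1). For known or unknown baseline means, Theorems 2 and 4 give

$$\limsup_{n\to\infty}\frac{R(n)}{\log n}\le\frac12\sum_{e\notin A^*}\frac1{\Delta_{e,\min}}+\min\Big\{\frac{K+1}2,\ \frac K8+O(K^{2/3})\Big\}\sum_{e\in A^*\setminus B_0}\frac1{\Delta^*_{e,\min}}.$$

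Both factors are smaller than those in (1) for every $K\ge2$, and no third gap appears.

Second, the extension to $m>1$ outlined in [1] needs a strongly base-orderable matroid and has an extra factor $K-m$. By (2) and Theorem 4, a factor $O(1+K/m^2)$ suffices on every matroid.

Third, our optimality statements are asymptotic in $n$ for a fixed instance. At every finite horizon, I-Cert exceeds the regret of its fallback by at most $K(LN+H\ell+1)$. The planner can enumerate its candidates, of which there are $n^{o(1)}$ for a fixed matroid. Unlike I-UCB, it does not run in time polynomial in $L$.

## 5 Examples

We apply the theory to two kinds of problems that were studied experimentally in [1].

### 5.1 Regret Scaling

Take a uniform matroid with independent Bernoulli weights. Let $K$ items have mean $1/2$, and let all others, including the baseline, have mean $1/2-\Delta$. Both $\mathrm{kl}(\frac12,\frac12-\Delta)$ and $\mathrm{kl}(\frac12-\Delta,\frac12)$ are asymptotic to $2\Delta^2$. So as $K/m^2\to\infty$ and $\Delta\to0$, Theorems 4 and 5(a) give

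$$C-C_0=(1+o(1))\frac{\gamma K^2}{4m(m+1)\Delta}$$

in both models and for both choices of $F$. The constant $1/4$ in Theorem 4 is therefore sharp.

The synthetic problem of [1] has $L=K^2$, $F=B_0$ and $m=\gamma=1$. The regret of I-UCB was observed to grow as $K^3$ there. In the limit above, $C_0\sim K^2/(2\Delta)$ and $C_1\sim5K^2/(8\Delta)$. The optimal constant is thus quadratic in $K$, and the constraint raises it by only a quarter.

### 5.2 Diverse Recommendations

In a partition matroid, $E$ is divided into $K$ categories and a basis takes one item from each. When the baseline means are unknown, even an unconstrained learner must play each suboptimal baseline item for a while. If certification finishes within that time, it costs nothing.

**Theorem 6.** *Consider partition matroids in the independent model, with $F=\emptyset$ and Bernoulli weights of means at most $1/2$.*

*(a) If $m(m+1)\ge(1+\eta)\gamma K$, then $C_\gamma=C_0$ on every such instance.*

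*(b) If $m(m+1)<\gamma(K-2m)$, then $C_\gamma>C_0$ on some such instance.*

The constant $C_\gamma$ is nonincreasing in $m$, and $\eta\to0$ when $m=O(\sqrt K)$. So for fixed $\gamma$ and $K\to\infty$, the smallest tolerance at which conservatism is always free is $m=(1+o(1))\sqrt{\gamma K}$.

## 6 Related Work

The problem, the interleaving idea and our fallback are due to Katariya et al. [1]. Takemura [2] allows contexts and proves bounds that are minimax optimal up to logarithmic factors. Such worst-case rates do not identify the optimal regret of a fixed instance.

Kveton et al. [3] introduced matroid bandits. Talebi and Proutiere [4] found the exact constant for Bernoulli weights, and Nguyen and Dam [5] attain it with ties and few oracle calls. These works have no safety constraint.

Wu et al. [6] and Hu et al. [7] control cumulative performance relative to a baseline, which permits individual bad actions. Moradipari et al. [8] impose a constraint at each step of a linear bandit. Hou et al. [9] constrain the variance of each semi-bandit action. They also charge regret to the verification of safety, and their problem-dependent bounds match up to factors that depend on $K$.

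Several of our tools are borrowed. The change of measure goes back to Lai and Robbins [10], and the divergence $d$ to Burnetas and Katehakis [11]. Graves and Lai [12] express optimal regret as an allocation problem. The order of plays is irrelevant in their problem, whereas it is essential in Definition 1. The pattern of estimating, planning, testing and falling back follows Lattimore and Szepesvári [13] and Dong and Ma [14]. Lemma 1(a) is the duality of Honda and Takemura [15]. Lemma 1(b) is a universal portfolio bound [16], used for similar statistics by Agrawal et al. [17]. The exchange path in Lemma 4 is due to Gabow and Tarjan [18].

## 7 Conclusions

For independent weights, the optimal regret of a conservative interleaving bandit is the cost of the cheapest schedule that certifies its own actions. In the asymptotic regime, this settles two questions from [1]: the lower bound, and general tolerances on arbitrary matroids.

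Three questions remain. First, we do not know whether $C_\gamma$ can be computed or attained in polynomial time. Second, for dependent weights our bound is sharp in the worst case described in Section 5.1, but we do not claim optimality on each instance. Third, we have not optimized the $o(\log n)$ terms, which matter at practical horizons.

## A Appendix

We use two exchange properties of bases $A$ and $B$ [19].

- **(E1)** There is a bijection $\rho:A\to B$ such that every $A-a+\rho(a)$ is a basis. It necessarily fixes $A\cap B$. If $A$ is optimal for $v$, then $v(a)\ge v(\rho(a))$ for all $a\in A$.
- **(E2)** For every $a\in A\setminus B$, there is $b\in B\setminus A$ such that both $A-a+b$ and $B-b+a$ are bases.

We also use two probability bounds. By Ville's inequality, a nonnegative supermartingale that starts at $1$ ever reaches $y$ with probability at most $1/y$. By the DKW inequality [20], the empirical distribution function of $N$ i.i.d. samples has uniform error above $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}$.

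Fix $\xi>0$ with $\bar w\in[3\xi,1-3\xi]^E$. In Sections A.1–A.3, hidden constants may depend on the instance and on $\gamma$.

### A.1 Divergences

**Lemma 1.** *For $z\in(0,1)$ and $\lambda\in[0,1]$, let $r_\lambda(x)=\lambda x/z+(1-\lambda)(1-x)/(1-z)$.*

*(a) $d(Q,z)=\max_\lambda\mathbb E_Q\log r_\lambda$. The infimum defining $d$ is attained by some $Q'$ with $dQ/dQ'\le\max\{1/z,1/(1-z)\}$, which is Bernoulli if $Q$ is.*

*(b) If $\hat Q$ is the empirical distribution of $N$ i.i.d. samples in $[0,1]$ with mean $z$, then $\mathbb Ee^{Nd(\hat Q,z)}\le N+1$.*

*Proof.* (a) If $Q'$ has mean $z$, then $\mathbb E_{Q'}r_\lambda=1$. Jensen's inequality then gives $\mathbb E_Q\log r_\lambda\le\mathrm{KL}(Q\|Q')$.

Conversely, let $r$ be a maximizing $r_\lambda$ and let $X\sim Q$. The directional derivatives toward $r_1$ and $r_0$ are nonpositive, so $\mathbb E[X/r(X)]\le z$ and $\mathbb E[(1-X)/r(X)]\le1-z$. Start with the measure $Q/r$, and add the slacks of these two inequalities as point masses at $1$ and at $0$, respectively. The result $Q'$ has mass $1$, mean $z$, and $dQ/dQ'\le r$. Hence $\mathrm{KL}(Q\|Q')\le\mathbb E_Q\log r$.

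(b) Expand the product below and use $\lambda^j(1-\lambda)^{N-j}\le\binom Nj^{-1}$:

$$e^{Nd(\hat Q,z)}=\max_\lambda\prod_{s=1}^Nr_\lambda(X_s)\le\sum_{Y\subseteq[N]}\binom N{|Y|}^{-1}\prod_{s\in Y}\frac{X_s}z\prod_{s\notin Y}\frac{1-X_s}{1-z}.$$

The right side has expectation $N+1$. ∎

Call a distribution on $[0,1]$ *$\varepsilon$-accurate* for $e$ if its distribution function is uniformly within $\varepsilon$ of that of $P_e$. Its mean is then within $\varepsilon$ of $\bar w(e)$.

**Lemma 2.** *Let $V$ be a nonempty set of the form $V(A)$ or $V'(A)$, and let $\varepsilon\le\xi$. In the definition of $I(S,V)$, replace each occurrence of each $P_e$ by any $\varepsilon$-accurate distribution.*

*(a) The resulting infimum is unchanged if $v$ is restricted to $[\xi,1-\xi]^E$.*

*(b) It differs from $I(S,V)$ by $O(\varepsilon\log(1/\varepsilon))\sum_js_j$.*

*Proof.* (a) Let $\phi$ be the identity on $[2\xi,1-2\xi]$, and let it move every other point of $(0,1)$ halfway toward this interval. Then $\phi$ is strictly increasing, takes values in $[\xi,1-\xi]$, and fixes the known means.

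Safety depends only on the order of the coordinates of $v$. By (E1), a basis is optimal exactly when no single exchange improves it, so the same holds for optimality. Thus $v\in V$ implies $\phi\circ v\in V$. All the distributions have means in $[2\xi,1-2\xi]$, so applying $\phi$ increases no divergence.

(b) Let $z\in[\xi,1-\xi]$. Since $r_z\equiv1$, each function $(1-\varepsilon)r_\lambda+\varepsilon$ is again of the form $r_{\lambda'}$. Restricting the maximum in Lemma 1(a) to these functions loses at most $\log(1/(1-\varepsilon))$. Their logarithms are monotone in $x$ and lie in $[\log\varepsilon,\log(1/\xi)]$. By integration by parts, an $\varepsilon$-accurate replacement changes the expectation of such a logarithm by at most $\varepsilon\log(1/(\varepsilon\xi))$. So $d_e(z)$ changes by $O(\varepsilon\log(1/\varepsilon))$, uniformly in $z$. Now apply (a). ∎

### A.2 Safety and Regret of I-Cert

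**Lemma 3.** *The fallback is safe with probability at least $1-n^{-\gamma}/2$. Its regret is $R_{\rm fb}(n)=O(\log n)$ on every instance, including those with several optimal bases.*

*Proof.* By Hoeffding's inequality, all confidence intervals hold except with probability $n^{-1-\gamma}/2$. The exceptional event contributes at most $K$ to the regret. Assume that they hold.

Apply (E1) from $B$ to $B_0$. Each item of $B\setminus B_0$ has a lower bound that is at least the upper bound of its partner. So no item of $B$ is worse than its partner, and every basis within one exchange of $B$ is safe.

Let $\Delta_0$ be the least positive difference between two means. If there is none, the regret is zero. Suppose that all items of $B\cup B'$ have radius below $\Delta_0/4$, so that their bounds differ from their means by less than $\Delta_0/2$. Applying (E1) from $B'$ to an optimal basis shows that no item of $B'$ is worse than its partner, so $B'$ is optimal. In the same way, $\bar w(b)\ge\bar w(\rho(b))$ for all $b\in B$. Every action of the round is then optimal.

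Each round observes all of $B\cup B'$, because $K\ge2$. So the supposition fails in only $O(\log n)$ rounds. ∎

**Proof of Theorem 1.** Condition on the history before block $j$. By Lemma 1(b), the expectation of $e^{N\hat D_j(\bar w)}$ is at most $(N+1)^K$ in the independent model. In the general model it is at most $K(N+1)\le(N+1)^K$. Hence $e^{Z(\bar w)}$ is a supermartingale over blocks.

The actions in step 1 are always safe. If an unsafe $A$ passes the safety test, then $\bar w\in V(A)$ and so $Z(\bar w)\ge\gamma\ell+\log2$. By Ville's inequality, this ever happens with probability at most $n^{-\gamma}/2$. Lemma 3 covers the fallback. ∎

**Proof of Theorem 2.** Committing to a suboptimal basis requires $Z(\bar w)\ge\ell$, which has probability at most $1/n$. Steps 1 and 3 take at most $LN+H\ell$ plays. Therefore

$$R(n)\le K(LN+H\ell+1)+R_{\rm fb}(n),$$

which proves consistency.

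*A schedule with slack.* Fix $\zeta\in(0,1)$. Take an admissible schedule of cost at most $C+\zeta$, and multiply its durations by $1+\zeta$. Every certification in (i) now has evidence at least $(1+\zeta)\gamma$. Choose $\zeta'>0$, smaller than every $\delta_e$, such that

$$x(e)\,d_e(\theta_e-\zeta')\ge1+\zeta/2\quad\text{for all }e\notin A^*\cup F.$$

Append the entry $(A^*,1/\zeta'^2)$, which costs nothing, and call the result $S$.

Let $v\in V'(A^*)$. By (E1), there is a basis $A^*-a+e$ with $v(e)>v(a)$, and $\bar w(a)\ge\theta_e$. If $v(a)\le\bar w(a)-\zeta'$, the appended entry contributes at least $2$ against $v$. Otherwise $v(e)>\theta_e-\zeta'>\bar w(e)$. Then $e\notin F$, and the entries containing $e$ contribute at least $1+\zeta/2$. Thus $I(S,V'(A^*))\ge1+\zeta/2$.

*The good event.* Let $\varepsilon=\ell^{-1/4}$. Let $\mathcal G$ be the event that all empirical marginals in all played blocks are $\varepsilon$-accurate. By the DKW inequality,

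$$\mathbb P(\mathcal G^c)\le2K(L+H\ell)e^{-2\ell^{1/4}}.$$

Assume that $\mathcal G$ holds and that $n$ is large. Then $\hat A=A^*$. By Lemma 2, the estimated and true evidence of any schedule of duration at most $H$ differ by $O(H\varepsilon\log(1/\varepsilon))=o(1/H)$. The estimated and true costs differ by $O(H\varepsilon)=o(1)$.

Round the durations of $S$ up to multiples of $N/\ell$, and split its entries into pieces of that duration. Since $S$ has a fixed positive slack, the result is a candidate in step 2. So the chosen plan has true cost at most $(1+\zeta)(C+\zeta)+o(1)$.

The total penalty in $Z/\ell$ is at most $(L+H\ell/N)K\log(N+1)/\ell=o(1/H)$, and the divergence terms from step 1 are nonnegative. By Lemma 2 again, each tested infimum, divided by $\ell$, is at least its planned value minus $o(1/H)$. So all tests succeed and I-Cert commits to $A^*$.

*Conclusion.* For large $n$,

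$$R(n)\le KLN+\big((1+\zeta)(C+\zeta)+o(1)\big)\ell+\mathbb P(\mathcal G^c)\big(KH\ell+R_{\rm fb}(n)\big)+K.$$

Divide by $\ell$, let $n\to\infty$, and then let $\zeta\to0$. ∎

### A.3 Lower Bound

**Proof of Theorem 3.** Fix $\varepsilon\in(0,1/4)$. We include the policy's internal randomness in the history at time $0$.

*Change of measure.* For $v\in\Theta\cap[\xi,1-\xi]^E$, let $P^v$ be the product of the minimizers $Q'_e$ that Lemma 1(a) gives for $(P_e,v(e))$. Let $\Lambda_t(v)$ be the log-likelihood ratio of $P$ to $P^v$ after $t$ steps, and let $I_t(v)=\sum_{s\le t}D(A_s,v)$.

The ratio $r=dP_e/dQ'_e$ is at most $1/\xi$. The function $y\log^2y/(y\log y-y+1)$ extends continuously to $[0,1/\xi]$, so it is bounded there by some $c_\xi$. Integrating against $Q'_e$ gives $\mathbb E_{P_e}\log^2r\le c_\xi d_e(v(e))$. Since $e^y\le1+y+\frac12y^2\max\{1,e^y\}$, we get

$$\mathbb E_{P_e}r^\lambda\le1+\lambda d_e(v(e))+\frac{\lambda^2c_\xi}{2\xi}d_e(v(e))\le e^{\lambda(1+\varepsilon)d_e(v(e))}$$

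for some $\lambda\in(0,1]$ that depends only on $\xi$ and $\varepsilon$. By independence, $\exp(\lambda(\Lambda_t(v)-(1+\varepsilon)I_t(v)))$ is a supermartingale under $P$.

Let $g>0$. Except with probability $n^{-\lambda\varepsilon g}$, we have $\Lambda_t(v)\le(1+\varepsilon)I_t(v)+\varepsilon g\ell$ for all $t$. In that case, $I_t(v)\le(1-3\varepsilon)g\ell$ implies $\Lambda_t(v)\le(1-\varepsilon)g\ell$. So for a stopping time $\sigma\le n$ and an event $\mathcal A$ determined at time $\sigma$,

$$\mathbb P\big(\mathcal A,\ I_\sigma(v)\le(1-3\varepsilon)g\ell\big)\le n^{-\lambda\varepsilon g}+n^{(1-\varepsilon)g}\,\mathbb P^v(\mathcal A).\tag{3}$$

*Condition (i).* Fix a basis $A$ with $V(A)\ne\emptyset$. Let $\mathcal A$ be the event that $A$ is played. Let $\sigma$ be the number of steps before its first play, or $n$ if there is none. For $v\in V(A)$, we have $\mathbb P^v(\mathcal A)=O(n^{-\gamma})$. With $g=\gamma$, the right side of (3) is therefore $O(n^{-\lambda\varepsilon\gamma})$, uniformly in $v$.

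Group the points of $V(A)\cap[\xi,1-\xi]^E$ by the integers $\lceil\log_{1+\varepsilon}(d_e(v(e))+1/n)\rceil$, $e\in E$. There are $O(\ell^L)$ groups, because $d_e(v(e))\le\log(1/\xi)$. If $v$ and $v'$ lie in one group, then $I_t(v')\le(1+\varepsilon)I_t(v)+K$ for all $t\le n$.

Apply (3) to one point of each group, take a union bound, and use Lemma 2(a). With probability tending to one, every basis $A$ that is played satisfies, just before its first play,

$$\inf_{v\in V(A)}I_\sigma(v)\ge\frac{(1-3\varepsilon)\gamma\ell-K}{1+\varepsilon}\ge(1-4\varepsilon)\gamma\ell.$$

*Conditions (ii) and (iii).* Now let $\mathcal A$ be the event that $A^*$ is played more than $n/2$ times. By consistency and Markov's inequality, $\mathbb P(\mathcal A)\to1$.

Fix $e\notin A^*\cup F$. Obtain $v$ from $\bar w$ by raising coordinate $e$ slightly above $\theta_e$, so that $d_e(v(e))\le(1+\varepsilon)d_e(\theta_e)$. Then $A^*$ is suboptimal for $v$, and consistency gives $\mathbb P^v(\mathcal A)\le n^{-1+o(1)}$. Also, $I_n(v)$ equals $d_e(v(e))$ times the number of plays of $e$. By (3) with $g=1$ and $\sigma=n$, this number is at least $(1-4\varepsilon)\tau_e\ell$ with probability tending to one.

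*Conclusion.* Give each of the $n$ realized actions the duration $1/((1-4\varepsilon)\ell)$. With probability tending to one, this schedule is admissible, and then $\sum_t\Delta(A_t)\ge(1-4\varepsilon)C_\gamma\ell$. The sum is always nonnegative. Take expectations, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

### A.4 Explicit Schedules

A *path* is a sequence of bases $B_0,B_1,\dots,B_k=A^*$ with $B_i=B_{i-1}-b_i+a_i$, where $a_i\in A^*\setminus B_0$, $b_i\in B_0\setminus A^*$ and $\bar w(a_i)>\bar w(b_i)$. We call the items outside $B_0$ *new*.

**Lemma 4.** *(a) There is a path with $\bar w(a_i)-\bar w(b_i)=\Delta_i$. Moreover, $\Delta_1\ge\dots\ge\Delta_k>0$ and (2) holds.*

*(b) Every basis $A$ satisfies $\Delta(A)\ge\sum_{e\in A\setminus A^*}\delta_e$ and*

$$\Delta(A)\ge\sum_{e\in A\setminus(A^*\cup B_0)}\delta_e+\sum_{i>|A\setminus B_0|}\Delta_i.\tag{4}$$

*Proof.* (a) Suppose that $B=B_{i-1}$ is a best basis with $i-1$ new items. Among the best bases with $i$ new items, choose $A$ to maximize $|A\cap B|$. Apply (E2) to a new item $a\in A\setminus B$, obtaining $b$. The exchange preserves the total weight of the two bases.

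If $b$ were new, both bases would keep their numbers of new items, so both would remain best. This contradicts the choice of $A$. Hence $b\in B_0$ and the two numbers are swapped. So $B_i=B-b+a$ is a best basis with $i$ new items.

Uniqueness of $A^*$ gives $B_k=A^*$ and $\Delta_k>0$. Applying (E2) to $B_{i+1}$ and $B_{i-1}$ gives two bases with $i$ new items, so $f_{i+1}+f_{i-1}\le2f_i$. Finally, $\Delta_i\ge\max\{\Delta^*_{a_i,\min},\Delta_{b_i,\min}\}$, which gives (2).

(b) For $e\in A\setminus A^*$, (E2) gives $a\in A^*\setminus A$ such that $A-e+a$ is a basis and $\bar w(a)\ge\theta_e$. This replacement gains at least $\delta_e$. Replacing all items of $A\setminus A^*$ in turn proves the first claim. Replacing only the new ones leaves a basis with $j\le\min\{k,|A\setminus B_0|\}$ new items. Its weight is at most $f_j$, which proves (4). ∎

Fix a path. Pair $i$ is *inverted* by $v$ if $v(a_i)<v(b_i)$. To match a basis $A$ with $B_0$, first match it with $B_j$, fixing their common items, and then send $a_i$ to $b_i$ for $i\le j$. This shows:

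$$\text{if }|A\setminus B_j|\le q\text{ and }v\in V(A),\text{ then }v\text{ inverts at least }m+1-q\text{ of the pairs }1,\dots,j.\tag{5}$$

A number $p_i>0$ is a *scale* for pair $i$ if every $v\in\Theta$ that inverts the pair satisfies

$$\sqrt{d_{a_i}(v(a_i))}+\sqrt{d_{b_i}(v(b_i))}\ge p_i^{-1/2}.$$

By the Cauchy–Schwarz inequality, every such $v$ then satisfies, for all $x,y>0$,

$$x\,d_{a_i}(v(a_i))+y\,d_{b_i}(v(b_i))\ge\frac1{p_i(1/x+1/y)}.\tag{6}$$

**Lemma 5.** *Let $a=\bar w(a_i)$ and $b=\bar w(b_i)$. The following are scales for pair $i$:*

*(a) $1/(2(a-b)^2)$;*

*(b) $1/\mathrm{kl}(a,b)$, if $F=B_0$;*

*(c) $1/\mathrm{kl}(b,a)$, if $a\le1/2$.*

*Proof.* Part (a) follows from $d_e(z)\ge2(\bar w(e)-z)^2$. In (b), inversion forces $v(a_i)<b$.

For (c), let $z$ be the point of $[b,a]$ nearest to $v(a_i)$. The two divergences are at least $\mathrm{kl}(a,z)$ and $\mathrm{kl}(b,z)$. Put $\nu(t)=t(1-t)$ and $h(t)=\int_z^tds/\nu(s)$, and recall that $\mathrm{kl}(x,y)=\int_x^y(t-x)\,dt/\nu(t)$. Since $\nu$ increases on $[b,a]$,

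$$\mathrm{kl}(a,z)\ge\mathrm{kl}(z,a),\qquad \mathrm{kl}(b,z)\ge\frac{(z-b)^2}{2\nu(z)},\qquad \mathrm{kl}(z,a)\ge\frac{\nu(z)h(a)^2}2.$$

The last inequality uses $t-z\ge\nu(z)h(t)$ on $[z,a]$. Therefore

$$\mathrm{kl}(b,a)=\mathrm{kl}(b,z)+\mathrm{kl}(z,a)+(z-b)h(a)\le\Big(\sqrt{\mathrm{kl}(b,z)}+\sqrt{\mathrm{kl}(a,z)}\Big)^2.\qquad∎$$

Call a schedule *preparatory* if it satisfies (i) and (ii) and certifies every basis within one exchange of $A^*$. We can *complete* it to an admissible schedule. For each $e\notin A^*\cup F$, append a basis $A^*-a+e$ with $\bar w(a)=\theta_e$, for duration $\max\{\tau_e-x(e),0\}$. Completion costs at most $C_0$.

**Lemma 6.** *Take a path with scales $p_1\le\dots\le p_k$, and let*

$$t_i=\frac\gamma{m(m+1)}\Big(\sum_{j\le i}p_j+\eta Kp_i\Big).$$

*In either model, there is a preparatory schedule that uses only items of $B_0\cup A^*$, has $x(b_i)\le t_i$ for all $i$, and costs at most $\sum_i(\bar w(a_i)-\bar w(b_i))t_i$.*

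*Proof.* If $k=0$, take the single entry $(A^*,0)$. Otherwise, let $\varepsilon$ attain the minimum that defines $\eta$. Put $q=\lceil(1-\varepsilon)m\rceil$, so that $1\le q\le m$ and $m+1-q>\varepsilon m$.

*Construction.* Round each $p_i$ up to an integer power of $1+\varepsilon$. Cut each run of equal rounded values into consecutive batches of size $\lceil\varepsilon K\rceil$, with at most one smaller batch per run. For a batch $G=\{j+1,\dots,j+g\}$ with rounded value $p_G$, set

$$q_G=\min\{q,g\},\qquad W_G=\frac{2\gamma p_G}{\varepsilon m},\qquad y_G=\frac{(1+\varepsilon)\gamma p_G}{m+1}.$$

For $X\subseteq G$, build a basis $B_j^X$ by inserting the items $a_i$, $i\in X$, into $B_j$ one at a time, using (E2) with $A^*$. Each insertion removes an item outside $A^*$. Since $A^*$ is optimal, no insertion decreases the weight.

The batches are processed in order, each in three phases.

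1. Play $B_j$ for duration $\kappa W_G$.
2. Divide the duration $y_G(g/q+\kappa)$ equally among all sets $X\subseteq G$ of size $q_G$, playing $B_j^X$.
3. Play $B_{j+g}$ for duration $\kappa W_G$.

*Evidence.* Fix $v$ and a set $Y$ of at most $m+1$ pairs that it inverts. We claim that the three phases of $G$ contribute to the sum defining the evidence at least

$$\sum_{i\in Y\cap G}W_Gd_{b_i}(v(b_i)),\qquad\sum_{i\in Y\cap G}y_Gd_{a_i}(v(a_i)),\qquad\sum_{i\in Y\cap G}W_Gd_{a_i}(v(a_i)),$$

respectively. In the independent model, this is immediate for phases 1 and 3. Each $a_i$ is played for a fraction $q_G/g$ of phase 2, and $g/q_G\le g/q+1$, so it also holds for phase 2.

In the general model, bound each maximum from below by an average over the relevant pairs of $Y$. For phases 1 and 3 this loses a factor of at most $m+1=\kappa$. For phase 2, let $X$ be uniform. Given $i\in X$, the mean of $|X\cap Y|$ is at most $1+mq_G/g$. By Jensen's inequality, the weight of pair $i$ is

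$$\mathbb E\,\frac{\mathbf 1(i\in X)}{|X\cap Y|}\ge\frac{q_G/g}{1+mq_G/g}\ge\frac1{g/q+\kappa},$$

where $0/0=0$. This proves the claim.

By (6), each pair of $Y$ in a finished batch contributes at least $W_G/(2p_G)=\gamma/(\varepsilon m)$. Once phase 2 of its batch is over, a pair of $Y$ already contributes at least

$$\frac1{p_G(1/y_G+1/W_G)}=\frac\gamma{\frac{m+1}{1+\varepsilon}+\frac{\varepsilon m}2}\ge\frac\gamma{m+1},$$

because $1/(1+\varepsilon)\le1-\varepsilon/2$.

Now use (5). If an action of phase 1 or 2 is unsafe for $v$, then $v$ inverts at least $m+1-q>\varepsilon m$ pairs from finished batches. If the action of phase 3 is unsafe, then $v$ inverts at least $m+1$ pairs whose phase 2 is over. In both cases the total contribution is at least $\gamma$, so (i) holds. The last entry is $A^*$. The first argument also certifies every basis within one exchange of $A^*$ at the end, since $q\ge1$.

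*Duration.* Batch $G$ lasts

$$2\kappa W_G+y_G\Big(\frac gq+\kappa\Big)\le\frac{\gamma p_G}{m(m+1)}\Big(\frac{1+\varepsilon}{1-\varepsilon}\,g+\frac{9\kappa m}\varepsilon\Big).$$

Summing over the batches up to and including that of $i$,

$$\sum_G|G|\,p_G\le(1+\varepsilon)\Big(\sum_{j\le i}p_j+\varepsilon Kp_i\Big),\qquad \sum_Gp_G\le(1+\varepsilon)p_i\Big(\frac1\varepsilon+\frac{1+\varepsilon}\varepsilon\Big)\le\frac{4p_i}\varepsilon.$$

The second bound holds because there are at most $1/\varepsilon$ full batches, and the values of the smaller batches are distinct powers of $1+\varepsilon$. We have $(1+\varepsilon)^2/(1-\varepsilon)\le1+7\varepsilon$ and $\sum_{j\le i}p_j\le Kp_i$. So the batch of $i$ ends by time

$$\frac\gamma{m(m+1)}\Big(\sum_{j\le i}p_j+12\varepsilon Kp_i+\frac{36\kappa m}{\varepsilon^2}p_i\Big)=t_i.$$

The item $b_i$ is not played afterward. Every action of a batch that starts from $B_j$ has gap at most $\Delta(B_j)=\sum_{i>j}(\bar w(a_i)-\bar w(b_i))$. Summing over batches gives the cost bound. ∎

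**Proof of Theorem 4.** Assume that $k\ge1$, since otherwise $C=C_0$. Use the path of Lemma 4 with the nondecreasing scales $p_i=1/(2\Delta_i^2)$. For $j\le i$, we have $\Delta_i/\Delta_j^2\le\frac12(1/\Delta_i+1/\Delta_j)$. Therefore

$$\sum_{1\le j\le i\le k}\Delta_ip_j\le\frac{k+1}4\sum_i\frac1{\Delta_i}.\tag{7}$$

Lemma 6, (7) and completion give the second bound in the minimum.

For the first bound, play $B_{j-1}$ for duration $2\gamma p_j$, for $j=1,\dots,k$, and then play $A^*$ for duration $2\gamma p_k$. After the entry $B_j$, each pair $i\le j$ has had $b_i$ and $a_i$ played in two different entries of duration at least $2\gamma p_i$. By (5) and (6), every basis within one exchange of $B_j$ is then certified, in either model. So the schedule is preparatory. Its cost is $2\gamma\sum_{j\le i}\Delta_ip_j$, and (7) and completion finish the proof. ∎

**Proof of Theorem 5.** (a) Run an admissible schedule in continuous time, and let $x_t(e)$ be the exposure at time $t$. Call a new item $e$ *ready* at time $t$ if $\bar w(e)>w_{\min}$ and

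$$x_t(e)\ge h_e:=\frac\gamma{(m+1)\,\mathrm{kl}(\bar w(e),w_{\min})}.$$

A certified basis contains at most $m$ new items that are not ready. Suppose that it contains $m+1$. Lower those with mean at least $w_{\min}$ to just below $w_{\min}$. All $m+1$ items are then worse than every baseline item, so the basis is unsafe. Each contributes less than $\gamma/(m+1)$ against this alternative, a contradiction.

Each ready item was played for duration $h_e$ while it was not ready. Hence

$$\sum_{e\text{ ready at }t}h_e\le mt.\tag{8}$$

Let $m<i\le k$. A basis that is certified at time $t$ and has at least $i$ new items contains $i-m$ ready items. By (E1), the $j$-th largest of their means is at most $z_j$. So (8) gives

$$t\ge u_i:=\frac\gamma{m(m+1)}\sum_{j\le i-m}p_j.$$

Since $A^*$ is certified, the schedule lasts at least $u_k$. Before time $u_i$, every action has fewer than $i$ new items. Integrating (4) over time and using (iii) proves (a).

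(b) If all baseline means equal $w_{\min}$, the path of Lemma 4 has $\bar w(a_i)=z_i$. The numbers $p_i$ are nondecreasing, and they are scales by Lemma 5(b). Lemma 6 and completion give the upper bound. The lower bound follows from (a), because $C\ge C_\gamma$, the omitted terms satisfy $\sum_{i-m<j\le i}p_j\le mp_i$, and $m\le\eta K$. ∎

**Proof of Theorem 6.** In a partition matroid, every schedule costs exactly $\sum_{e\notin A^*}\delta_ex(e)$.

(a) Pair each $b_i\in B_0\setminus A^*$ with the best item $a_i$ of its category. Any order of these pairs is a path. By Lemma 5(c), $p_i=1/\mathrm{kl}(\bar w(b_i),\bar w(a_i))=\tau_{b_i}$ is a scale. Order the pairs by increasing $p_i$. Lemma 6 gives a preparatory schedule with

$$x(b_i)\le\frac{(1+\eta)\gamma K}{m(m+1)}\,p_i\le\tau_{b_i},$$

in which no other suboptimal item is played. After completion, $x(e)=\tau_e$ for all $e\notin A^*$. The cost is $C_0$.

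(b) Let category $i$ be $\{a_i,b_i\}$, with means $1/2$ and $1/2-\Delta$, and let $B_0=\{b_1,\dots,b_K\}$. Put

$$p=\frac1{\mathrm{kl}(\frac12,\frac12-\Delta)},\qquad\tau=\frac1{\mathrm{kl}(\frac12-\Delta,\frac12)},\qquad h=\frac{\gamma p}{m+1}.$$

Any admissible schedule certifies $A^*$. So there is a first time $t$ at which at least $K-m$ items are ready, in the sense of the previous proof. By (8), $t\ge(K-m)h/m$. Some $a_i$ becomes ready exactly at time $t$, and its partner has exposure

$$x_t(b_i)=t-h\ge\frac{\gamma(K-2m)}{m(m+1)}\,p.$$

Since $p/\tau\to1$ as $\Delta\to0$, the right side exceeds $\tau$ for small $\Delta$, by an amount that does not depend on the schedule. Every other baseline item has exposure at least $\tau$ by (iii). Hence $C_\gamma>K\Delta\tau=C_0$. ∎
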